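# On the Third and Fourth Derivatives of Tsallis Entropy along Heat Flows on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Yu proved that nonnegative Bakry–Émery Ricci curvature makes Tsallis entropy of order $\alpha\in[1,3]$ concave along heat flow. We show that this curvature condition controls one more derivative for a range of orders, and no further derivative unless $\alpha=2$. On every complete weighted manifold satisfying the condition, the time derivative of Tsallis entropy is convex for $4/3\le\alpha<2$, both for the heat kernel and for initial densities in $L^\alpha$. For each $\alpha\ne2$, the fourth derivative has the wrong sign for some positive solution on a positively curved two-sphere. We also show that the entropy curve of any positive solution on a closed manifold with positive Ricci curvature can be approximated, after a time shift, by that of a heat kernel on a higher-dimensional manifold of the same kind. This gives a list of all alternating-sign inequalities for Tsallis and Rényi entropy that hold on these manifolds in every dimension. The list contains one threshold $\alpha_*\in(1,4/3)$ whose value we do not determine.

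## I. Introduction

### A. Setting and entropy functionals

Let $(M,g)$ be a complete connected Riemannian manifold without boundary, and let $\phi\in C^\infty(M)$. Put
$$d\mu=e^{-\phi}d\mathrm{vol},\qquad L=\Delta-\nabla\phi\cdot\nabla,\qquad Ric(L)=Ric+\nabla^2\phi .$$
We write $P_t=e^{tL}$, and $p_t(x,y)$ for its kernel with respect to $\mu$. Curvature enters through Bochner's formula
$$\tfrac12L|\nabla u|^2=|\nabla^2u|^2+\nabla u\cdot\nabla Lu+Ric(L)(\nabla u,\nabla u).\tag{1}$$
The Tsallis and Rényi entropies of order $\alpha>0$ of a probability density $u$ are
$$S_\alpha(u)=\frac{\int u^\alpha d\mu-1}{1-\alpha},\qquad h_\alpha(u)=\frac{\log\int u^\alpha d\mu}{1-\alpha}.$$
At $\alpha=1$ both mean $-\int u\log u\,d\mu$. For $k\geq1$, we say that a smooth function $F$ satisfies $(\mathrm A_k)$ if
$$(-1)^{k-1}F^{(k)}(t)\ge0\quad\text{for all }t>0.$$

### B. Earlier work on entropy derivatives

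Sun [16] proved $(\mathrm A_2)$ for $S_\alpha$ along heat flow on $\mathbb R^n$ when $1\le\alpha\le3$, and showed that the endpoint $3$ is sharp. Wu and Yu [18] extended this inequality to manifolds with $Ric(L)\ge0$, under bounded-geometry or integrability assumptions. They also proved $(\mathrm A_2)$ for $h_\alpha$ when $1\le\alpha\le2$, and every $(\mathrm A_k)$ for $S_2$. They ask whether the Rényi range $[1,2]$ is optimal, in particular for the fundamental solution [18, Remark 1]. Related second-order inequalities on closed manifolds are due to Cai and Wang [3].

For $\alpha\ne2$, signs of higher derivatives have mostly been studied in Euclidean spaces of small dimension. On the line, Shannon entropy satisfies $(\mathrm A_3)$ and $(\mathrm A_4)$ [4], but not $(\mathrm A_5)$ [6]. It satisfies $(\mathrm A_3)$ in dimensions up to four [7]; see [1], [20] for the quantitative problem in the plane. The results closest to ours are those of Hung [8] and Wu, Yu and Guo [19]. On the line, they obtain $(\mathrm A_3)$ for $S_\alpha$ when $\beta_0\le\alpha\le2$, where $\beta_0\approx0.389$, and $(\mathrm A_4)$ when $0.93\le\alpha\le2$. We know of no earlier proof of $(\mathrm A_3)$ on every $\mathbb R^n$ for any $\alpha\ne2$.

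### C. Contributions and the role of curvature

The usual calculus for third derivatives involves the third iterated gradient [10], which a lower Ricci bound does not control. We use a formula in which third spatial derivatives occur only through $\nabla Lu$. One weighted integral of (1) then gives the sign. The method of combining integrations by parts into a sum of squares follows [4], [9], [16].

The fourth derivative contains the term
$$(\alpha-2)\int u^{\alpha-3}Ric(\nabla u,\nabla u)\,L^2u\,d\mu .$$
Concentrating positive curvature near a curve makes this term dominant, with either sign. Thus the one-dimensional inequality $(\mathrm A_4)$ of [19] fails on convex surfaces at every order other than $2$.

Counterexamples among general solutions leave open whether fundamental solutions, which are treated separately in [18], satisfy more. We show that they do not when the dimension is unrestricted. The construction uses a high-dimensional sphere as a clock for a family of metrics. It draws on Perelman's construction [14, §6] and on the super Ricci flows of McCann and Topping [11]. De Dios Pont [5] also uses a high-dimensional radial variable as a time variable, in his work on hot spots.

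### D. Notation

On a closed manifold we normalize $\mu$ to have mass one. This does not affect $(\mathrm A_k)$. When a statement refers to $Ric$ rather than $Ric(L)$, the weight is constant. Positive solutions of $\partial_tu=Lu$ are normalized to have mass one. In examples we may omit this normalization, since it does not change the signs under study.

### E. Main results

#### 1) The third derivative

**Theorem 1.** *Let $M$ be complete with $Ric(L)\ge0$, and let $4/3\le\alpha<2$. Let $u_t=p_t(\cdot,y)$, or let $u_t=P_tf$ for a probability density $f\in L^\alpha(\mu)$. Then $S(t)=S_\alpha(u_t)$ is $C^1$ on $(0,\infty)$, $S'\ge0$, and*
$$(S')^{3(2-\alpha)/2}\ \text{ is convex}.$$
*In particular, $S'$ is convex. If $M$ is closed, then $S'''\geq0$ and*
$$S'S'''\ge\frac{3\alpha-4}{2}\,(S'')^2 .$$

No bounded-geometry assumption is needed. On $\mathbb R^n$ the theorem covers every initial probability measure, by starting at a positive time. As $\alpha\uparrow2$, the last inequality becomes the log-convexity of $S_2'$ given by the spectral theorem.

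#### 2) The fourth derivative

**Theorem 2.** *Let $\alpha>0$, $\alpha\ne2$. Every $C^1$ neighborhood of the round metric on $\mathbb S^2$ contains a smooth metric of positive Gauss curvature for which some smooth positive density $f$ satisfies*
$$\frac{d^4}{dt^4}S_\alpha(P_tf)>0\quad\text{for all sufficiently small }t>0.$$

#### 3) Transfer to fundamental solutions

**Theorem 3.** *Let $(M,g)$ be closed with $Ric>0$, and let $f$ be a smooth positive probability density. Let $\Psi:[0,\infty)\to\mathbb R$ be continuous with polynomial growth, and let $t_1,\dots,t_l,\eta>0$. Then there are an integer $N$, a metric on $M\times\mathbb S^N$ with $Ric>0$, a point $z_0$ and a time $T>0$ such that its heat kernel $\tilde p$ and normalized volume $\tilde\mu$ satisfy*
$$\left|\int\Psi\big(\tilde p_{T+t_i}(\cdot,z_0)\big)\,d\tilde\mu-\int_M\Psi(P_{t_i}f)\,d\mu\right|<\eta,\qquad 1\le i\le l.$$

#### 4) The dimension-free ranges

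**Theorem 4.** *There is a constant $\alpha_*\in(1,4/3)$ with the following property. For either entropy, any $\alpha>0$ and any $k\ge1$, these statements are equivalent:*

1. *$(\mathrm A_k)$ holds for every positive solution on every closed manifold with $Ric>0$, of any dimension.*
2. *$(\mathrm A_k)$ holds for every fundamental solution on every such manifold.*
3. *$\alpha$ belongs to the set given in the table.*

| Derivative | Tsallis entropy | Rényi entropy |
|---|---|---|
| $k=1$ | $(0,\infty)$ | $(0,\infty)$ |
| $k=2$ | $[1,3]$ | $[1,2]$ |
| $k=3$ | $[\alpha_*,2]$ | empty |
| $k\ge4$ | $\{2\}$ | empty |

The positive assertions for $k\le2$, and those for $S_2$, are known [18]. Closed manifolds with $Ric>0$ satisfy all the geometric hypotheses of that paper. Hence the ranges of orders in its heat-kernel theorems [18, Theorems 3, 9 and 11] cannot be enlarged. This answers its question for the fundamental solution. Theorem 4 makes no claim about optimal ranges in a fixed dimension.

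### F. Organization of the proofs

Section II proves Theorem 1 on closed manifolds, and the Appendix treats the complete case. Section III proves Theorem 2 and gives two further families of examples. Sections IV and V prove Theorems 3 and 4.

## II. Proof of the Third-Derivative Theorem

In this section $M$ is closed and $u$ is a positive solution. Put
$$\varepsilon=2-\alpha,\qquad s=\alpha-1,\qquad d\nu=u^{-\varepsilon}d\mu,\qquad I=\int|\nabla u|^2d\nu,$$
so that $S'=\alpha I$. With $v=Lu$, define the vector fields
$$V=\nabla v,\qquad A=\frac{v\nabla u}{u},\qquad X=\frac{|\nabla u|^2\nabla u}{u^2},\qquad Q=\frac{\nabla^2u(\nabla u,\cdot)}{u}.$$

### A. Dissipation identities

**Lemma 1.** *For every $\alpha>0$,*
$$I'=\int\nabla u\cdot(2V-\varepsilon A)\,d\nu=\int\Big(-2v^2+\varepsilon\frac{v|\nabla u|^2}{u}\Big)d\nu,\tag{2}$$
$$I''=\int\Big(4|V|^2-6\varepsilon A\cdot V+\varepsilon(1+\varepsilon)\big(|A|^2+X\cdot V\big)-2\varepsilon Q\cdot V\Big)d\nu.\tag{3}$$

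*Proof.* Differentiation gives the first expression in (2), and integration by parts gives the second. Differentiating the second expression yields
$$I''=\int\Big(-4vLv+2\varepsilon\frac{v^3}{u}+\varepsilon\frac{|\nabla u|^2Lv}{u}+2\varepsilon A\cdot V-\varepsilon(1+\varepsilon)|A|^2\Big)d\nu .$$
Integrate the first three terms by parts, writing $v^3=v^2Lu$:
$$\begin{aligned}
\int vLv\,d\nu&=\int(-|V|^2+\varepsilon A\cdot V)\,d\nu,\\
\int\frac{v^3}{u}\,d\nu&=\int\big((1+\varepsilon)|A|^2-2A\cdot V\big)d\nu,\\
\int\frac{|\nabla u|^2Lv}{u}\,d\nu&=\int\big((1+\varepsilon)X\cdot V-2Q\cdot V\big)d\nu .
\end{aligned}$$
Substitution gives (3). ∎

Set $R=2V-\varepsilon A$ and $Y=Q-\frac{1+\varepsilon}{2}X$. Lemma 1 becomes
$$I'=\int\nabla u\cdot R\,d\nu,\qquad I''=\int(|R|^2+\varepsilon\mathcal G)\,d\nu,\tag{4}$$
where
$$\mathcal G=s|A|^2-A\cdot R-Y\cdot R-\varepsilon A\cdot Y .$$

### B. A curvature-dependent inequality

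**Lemma 2.** *Let*
$$\begin{aligned}
\mathcal C&=s|X|^2-4X\cdot Y-X\cdot A,\\
\mathcal B&=12|Y|^2+s\varepsilon|X|^2+2X\cdot R-X\cdot A .
\end{aligned}$$
*Then $\int\mathcal C\,d\nu=0$. If $Ric(L)\ge0$, then $\int\mathcal B\,d\nu\le0$.*

*Proof.* The $\mu$-divergence of $u^{\alpha-5}|\nabla u|^4\nabla u$ is
$$u^{\alpha-2}\big((\alpha-5)|X|^2+4X\cdot Q+X\cdot A\big)=-u^{\alpha-2}\mathcal C .$$
This proves the first assertion.

Next multiply (1) by $u^{\alpha-4}|\nabla u|^2$ and integrate. The left side becomes $-\int(2|Q|^2+(\alpha-4)X\cdot Q)\,d\nu$. Since $|\nabla u|^2|\nabla^2u|^2\ge u^2|Q|^2$, the right side is at least $\int(|Q|^2+X\cdot V)\,d\nu$. Therefore
$$\int\big(3|Q|^2+(\alpha-4)X\cdot Q+X\cdot V\big)d\nu\le0 .$$
The integrand equals
$$3|Y|^2+(3-2s)X\cdot Y+\frac{s^2-2s}{4}|X|^2+\frac12X\cdot R+\frac\varepsilon2X\cdot A,$$
which is $\frac14\big(\mathcal B-(3-2s)\mathcal C\big)$. ∎

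### C. Proof for closed manifolds

Define
$$\mathcal H_s=9|R|^2+6\mathcal G+\mathcal B+(s-\tfrac13)\mathcal C .$$
If $Ric(L)\ge0$ and $\varepsilon>0$, then (4) and Lemma 2 give
$$I''\ge\Big(1-\frac{3\varepsilon}2\Big)\int|R|^2d\nu+\frac\varepsilon6\int\mathcal H_s\,d\nu.\tag{5}$$
Put $Z=X/3$. Expanding, we find $\mathcal H_s=|3R-A-Y+Z|^2+\mathcal K_s$, where
$$\mathcal K_s=(6s-1)(|A|^2+|Z|^2)+11|Y|^2-(8-6s)A\cdot Y+(6-12s)Y\cdot Z-3sA\cdot Z .$$
This expression is affine in $s$, and
$$\begin{aligned}
\mathcal K_{1/3}&=|A-3Y-\tfrac12Z|^2+2|Y-\tfrac14Z|^2+\tfrac58|Z|^2,\\
\mathcal K_1&=|A-Y|^2+3|Z-Y|^2+\tfrac32|Z-A|^2+\tfrac52|A|^2+7|Y|^2+\tfrac12|Z|^2 .
\end{aligned}$$
Hence $\mathcal H_s\ge0$ for $1/3\le s\le1$. By (4), (5) and the Cauchy–Schwarz inequality,
$$I''\ge0,\qquad II''\ge(1-\theta)(I')^2,\qquad\theta=\tfrac32(2-\alpha).\tag{6}$$
Thus $(I+\eta)^\theta$ is convex for every $\eta>0$, and so is $I^\theta$. This proves Theorem 1 for closed $M$. ∎

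**Remark 1.** The $4\times4$ coefficient matrix of $\mathcal H_{1/3}$ is positive definite. By continuity, the combined integrand in (5) remains nonnegative for $\alpha$ in a neighborhood of $4/3$ that does not depend on $M$. So $(\mathrm A_3)$ also holds for some orders below $4/3$.

## III. Counterexamples for Positive Solutions

For smooth positive initial data on a closed manifold, the entropies are smooth up to $t=0$. It is therefore enough to find a strictly wrong sign at $t=0$.

In the first two subsections we use the metrics
$$\frac{dx^2}{m(x)}+m(x)\,d\vartheta^2,\qquad -1<x<1,$$
on $\mathbb S^2$, with $m=1-x^2$ near $x=\pm1$. The area form is $dx\,d\vartheta$ and the Gauss curvature is $K=-m''/2$. For a function $u(x)$ we have $Lu=(mu')'$ and $|\nabla u|^2=m(u')^2$. The eigenvalues of its Hessian are
$$\tfrac12m'u'\quad\text{and}\quad Lu-\tfrac12m'u'.\tag{7}$$

### A. Proof of Theorem 2

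Choose $\Phi$ with $\Phi''(u)=u^{\alpha-2}$ and put $F(t)=\int\Phi(u_t)\,d\mu$. Since $S_\alpha=-\alpha F+\text{const}$, we need $F^{(4)}(0)<0$. With $v=Lu$ and $w=L^2u$,
$$F^{(4)}=\int\big(\Phi^{(4)}v^4+6\Phi'''v^2w+3\Phi''w^2+4\Phi''vLw+\Phi'L^2w\big)d\mu .$$
By the symmetry of $L$, the last two terms contribute
$$\int w\big(5L(\Phi''v)+L(\Phi'''|\nabla u|^2)\big)d\mu .$$
Expanding and applying (1), we get
$$F^{(4)}=\int\big(\Phi^{(4)}v^4+8\Phi''w^2+w\mathcal E+2\Phi'''K|\nabla u|^2w\big)d\mu.\tag{8}$$
Here $\mathcal E$ is a universal polynomial in $\Phi'''(u)$, $\Phi^{(4)}(u)$, $\Phi^{(5)}(u)$ and contractions of $\nabla u,\nabla^2u,v,\nabla v$.

*The metric.* Let $\psi$ be smooth, even and convex, with $\psi(x)=|x|$ for $|x|\ge1$. Put $\chi=\psi''$, so that $\int\chi=2$. Let $\zeta$ be a smooth even cutoff, equal to $1$ on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$. For $0<\eta<1/4$ put
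$$m(x)=1-x^2-\sigma\zeta(x)\,\eta\,\psi(x/\eta).$$
Uniformly in $\eta$,
$$\|m-(1-x^2)\|_{C^1}=O(\sigma),\qquad K=1+\frac{\sigma}{2\eta}\chi(x/\eta)+O(\sigma).$$
Fix $\sigma>0$ so small that $K>0$ and the metric lies in the prescribed neighborhood.

*The initial datum.* Put
$$w(x)=x+\operatorname{sgn}(2-\alpha)\,\eta^{-1/2}\big(\chi(x/\eta)-\eta\big).$$
This function has mean zero. As $\eta\to0$, it stays bounded in $L^2$, stays uniformly bounded on $|x|\ge1/4$, and converges to $x$ in $L^1$. Define $v$ and $u$ by
$$mv'=\int_{-1}^xw,\quad\int_{-1}^1v=0,\qquad mu'=\int_{-1}^xv,\quad\min u=1 .$$
Both primitives vanish at $\pm1$. Hence $u$ and $v$ are smooth on the sphere, $Lu=v$ and $Lv=w$. The primitives are $O(1-x^2)$ uniformly in $\eta$, so $u,u',v,v'$ are uniformly bounded. By (7), so is $\nabla^2u$. The first three terms of (8) are therefore $O(1)$.

As $\eta\to0$, $m$ converges uniformly to an even function $m_0$. Also $v$ converges uniformly to the mean-zero function $v_0$ with $v_0'=(x^2-1)/(2m_0)$. This function is odd and strictly decreasing, so $\int_{-1}^0v_0>0$. It follows that $|\nabla u|\ge c>0$ on $[-\eta,\eta]$ for small $\eta$.

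Since $d\mu=dx/2$ on functions of $x$, (8) now gives
$$F^{(4)}(0)=-\frac{\sigma|\alpha-2|}{2\eta^{3/2}}\int_{-\eta}^{\eta}u^{\alpha-3}|\nabla u|^2\chi(x/\eta)^2dx+O(1).$$
The right side tends to $-\infty$. ∎

### B. Orders above two

**Lemma 3.** *On the round sphere $\mathbb S^2$, Tsallis entropy violates $(\mathrm A_2)$ for some positive solution if $\alpha>3$. It violates $(\mathrm A_3)$ for some positive solution if $2<\alpha\le3$.*

The first assertion is the spherical counterpart of the sharpness result in [16].

*Proof.* Take $m=1-x^2$ and $u=r^\gamma$, where $r=(x^2+\eta^2)^{1/2}$. Let $D_1$ and $D_2$ be the integrands of the last integral in (2) and of (3), including the factor $u^{\alpha-2}$, computed on the Euclidean line. Then $D_j(x,\eta)$ is even in $x$, smooth away from the origin, and homogeneous of degree $\alpha\gamma-2j-2$. Since $|u^{(i)}|\le C_ir^{\gamma-i}$, the spherical integrand differs from $D_j$ by $O(r^{\alpha\gamma-2j})$. This error is bounded in each case below.

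If $\alpha\gamma=2j+1$, homogeneity gives
$$I^{(j)}(0)=D_j(1,0)\log(1/\eta)+O(1).$$
Substituting $u=x^\gamma$, we find
$$\begin{aligned}
D_1(1,0)&=\gamma^2(1-\gamma)&&\text{if }\gamma=3/\alpha,\\
D_2(1,0)&=\gamma^2(\gamma-1)(5\gamma-11)&&\text{if }\gamma=5/\alpha .
\end{aligned}$$
The first quantity is positive for $\alpha>3$. The second is negative for $5/2\le\alpha\le3$.

For $2<\alpha<5/2$ take $\gamma=2$. Then
$$D_2=16(2-\alpha)(3-\alpha)\,x^2(x^2+\eta^2)^{\alpha-4},$$
and its integral tends to $-\infty$ as $\eta\to0$. ∎

### C. Examples with a large drift

**Lemma 4.** *For every $\alpha>0$, Rényi entropy violates $(\mathrm A_3)$ for some positive solution on a closed manifold of positive sectional curvature. If $\alpha\notin[1,2]$, the same holds for $(\mathrm A_2)$.*

*Proof.* We first compute on $(-1,1)$. Take a probability density
$$\rho\propto\exp\Big(\lambda x-\frac1{1-x^2}\Big)$$
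with negative third central moment. Such a $\lambda$ exists: this moment is the $\lambda$-derivative of the variance, and the variance tends to $0$ as $\lambda\to\infty$. Let $b\in C^\infty([-1,1])$ satisfy $b'>0$. For a large parameter $\Lambda$, put
$$\phi'=\Lambda+b,\qquad u=(\rho e^\phi)^{1/\alpha},\qquad\delta=2/\alpha-1 .$$

The first time derivative of Rényi entropy is given by
$$\dot h=\alpha\,\frac{\int u^{\alpha-2}(u')^2e^{-\phi}dx}{\int u^\alpha e^{-\phi}dx}.\tag{9}$$
Define its time derivatives at $0$ by applying the rule $\dot u=Lu$ under the integrals. Every resulting integrand is $O(\rho(1-x^2)^{-j})$ for some $j$, so there are no boundary terms. We realize these numbers as limits of actual derivatives at the end of the proof.

Let $\ell=\alpha\log u-\phi+(\alpha-1)\Lambda^2t/\alpha$, and let $\mathbb E$ denote expectation for the density proportional to $e^\ell$. Initially $\ell=\log\rho$, and
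$$\dot\ell=\Lambda\big(\delta\ell'-(1-\delta)b\big)+\ell''+b'+\frac{(\ell')^2}{\alpha}+\delta b\ell'-\frac{1-\delta}{2}b^2 .$$
Thus each time derivative raises the degree in $\Lambda$ by at most one. For a fixed smooth function $a$, the coefficient of $\Lambda$ in $\frac d{dt}\mathbb Ea$ is
$$-\delta\,\mathbb Ea'-(1-\delta)\operatorname{Cov}(a,b).$$
Since $\mathbb E\ell'=0$, (9) reads
$$\alpha\dot h=\Lambda^2+2\Lambda\,\mathbb Eb+\mathbb E(\ell'+b)^2 .$$
Differentiating twice, we obtain at $t=0$
$$\alpha h^{(2)}=2\Lambda^2m_1+O(\Lambda),\qquad\alpha h^{(3)}=2\Lambda^3m_2+O(\Lambda^2),$$
where
$$\begin{aligned}
m_1&=-\delta\,\mathbb Eb'-(1-\delta)\operatorname{Var}b,\\
m_2&=\delta^2\,\mathbb Eb''+3\delta(1-\delta)\operatorname{Cov}(b,b')+(1-\delta)^2\,\mathbb E(b-\mathbb Eb)^3 .
\end{aligned}$$

We get $m_2<0$ by taking $b=x$ if $\alpha\ne1$, and $b=-e^{-x}$ if $\alpha=1$. We get $m_1>0$ by taking $b=cx$, with $c>0$ small if $\alpha>2$ and large if $\alpha<1$. In each case, fix $\Lambda$ large enough to give the wrong sign.

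To pass to a closed manifold, consider
$$dx^2+\varrho(x)^2g_{\mathbb S^N},\qquad\varrho=c_0(1-\phi/N),$$
with $N$ large and $c_0>0$ small. We have $\varrho>0$, $\varrho''<0$ and $|\varrho'|<1$. So this is a band in a hypersurface of revolution whose profile is a strictly convex arc. Complete the arc to a smooth oval of positive curvature, symmetric about the axis. This gives a closed hypersurface of positive sectional curvature.

On functions of $x$ in the band, its Laplacian and volume are those of the potential $\phi_N=-N\log(1-\phi/N)$. Extend $u$ by zero and use $u+\eta$ as initial datum. Let $\eta\to0$. The first two time derivatives of (9) converge to the interval expressions with potential $\phi_N$, because the nonconstant terms are dominated by $Cu^{\min(\alpha,1)}(1-x^2)^{-j}$. Finally, $\phi_N\to\phi$ in $C^\infty([-1,1])$. The wrong sign therefore persists for large $N$ and then small $\eta$. ∎

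## IV. Proof of the Transfer Theorem

We first produce $f$, approximately, from a point mass by using a time-dependent metric. We then encode the time variable in a sphere.

### A. A family of metrics that prepares the datum

By Moser's theorem [13], two smooth positive measures of equal mass on a closed connected manifold differ by a diffeomorphism. Choose $\Theta$ with $\Theta^*\mu=f\mu$. Let $g_+$ be a constant multiple of $\Theta^*g$, large enough that $g_+\ge2g$. This metric has positive Ricci curvature and normalized volume $f\mu$.

Choose a smooth function $\chi$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, with $\chi'<0$ between. For $T>2\sigma>0$ set
$$g_\tau=g+\chi\Big(\frac{\tau-T}{\sigma}\Big)(g_+-g),\qquad B=\tfrac12\partial_\tau g_\tau .$$
For all small $\sigma$, independently of $T$, there is $c>0$ with
$$Ric(g_\tau)-B\ge c\,g_\tau\quad\text{for all }\tau.\tag{10}$$
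Indeed, $-B\ge0$ everywhere, and $Ric(g_\tau)>0$ where $\chi$ is near $0$ or $1$. Elsewhere $-B\ge c'g/\sigma$, while $Ric(g_\tau)$ is bounded independently of $\sigma$.

Start a diffusion at a point $x_0$, with generator $\Delta_{g_t}$ at time $t$. Its law at time $T-2\sigma$ tends to $f\mu$ as $T\to\infty$. During the next $2\sigma$ units of time, the expectation of a fixed smooth function changes by $O(\sigma)$. Thus its law at time $T$ tends weakly to $f\mu$ as $T\to\infty$ and $\sigma\to0$.

Let $U_t$ be its density with respect to $\mu$. Since $g_t=g$ for $t\ge T$, we have $U_{T+t_i}\to P_{t_i}f$ uniformly. We may therefore fix $T$ and $\sigma$. It remains to construct metrics with $Ric>0$ such that, as $N\to\infty$,
$$\int\Psi(\tilde p_t(\cdot,z_0))\,d\tilde\mu\longrightarrow\int\Psi(U_t)\,d\mu\qquad\text{for each }t>T.\tag{11}$$
Constants below do not depend on $N$.

### B. The metric and its curvature

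Put $\kappa=(\log N)/(2T)$. Let $\Sigma$ be the round $N$-sphere of radius $\sqrt{N/\kappa}$, with normalized volume $\omega$. Let $\xi$ be the cosine of the angle from a pole $o$. Then
$$Ric_\Sigma=\kappa\frac{N-1}{N}g_\Sigma,\qquad\nabla^2\xi=-\frac\kappa N\xi\,g_\Sigma,\qquad|\nabla\xi|^2\le\frac\kappa N .$$
On the cap $\Omega=\{\xi\ge e^{-\kappa(T-\sigma)}\}$ put $\tau=-\kappa^{-1}\log\xi$. Outside it put $\tau=T-\sigma$. Since $N=e^{2\kappa T}$, on $\Omega$ we have
$$|\nabla\tau|^2\le\frac{e^{-2\kappa\sigma}}{\kappa},\qquad\nabla^2\tau=\frac{g_\Sigma}{N}+\kappa\,d\tau\otimes d\tau,\qquad\Delta_\Sigma\tau=1+o(1).\tag{12}$$
Chebyshev's inequality gives $\omega(\Omega)\le e^{-2\kappa\sigma}\to0$.

On $M\times\Sigma$ define
$$\tilde g=g_{\tau(y)}\oplus g_\Sigma,\qquad z_0=(x_0,o).$$
This metric is smooth, because $g_\tau$ is constant for $\tau\ge T-\sigma$. Outside $M\times\Omega$ it is a product with positive Ricci curvature.

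The slices $\{x\}\times\Sigma$ are totally geodesic. Over $\Omega$, the slices $M\times\{y\}$ have second fundamental form $-B\otimes\nabla\tau$. For $W\in TM$ and $E\in T\Sigma$, the Gauss, Codazzi and Riccati equations give
$$\begin{aligned}
\widetilde{Ric}|_{TM}&=Ric(g_\tau)-(\Delta_\Sigma\tau)B-|\nabla\tau|^2\big(\partial_\tau B+(\operatorname{tr}B)B-2B^2\big),\\
\widetilde{Ric}(W,E)&=(\operatorname{div}B-d\operatorname{tr}B)(W)\,d\tau(E),\\
\widetilde{Ric}|_{T\Sigma}&=Ric_\Sigma-(\operatorname{tr}B)\nabla^2\tau-\big(\partial_\tau\operatorname{tr}B+|B|^2\big)d\tau\otimes d\tau .
\end{aligned}$$
All operations on $B$ use $g_\tau$. By (12),
$$\widetilde{Ric}=(Ric(g_\tau)-B)\oplus Ric_\Sigma+o(1)$$
uniformly in operator norm. By (10), $\widetilde{Ric}>0$ for large $N$.

Let $J(x,y)=d\mathrm{vol}_{g_{\tau(y)}}/d\mathrm{vol}_g$. The Laplacian of $\tilde g$ is
$$\tilde\Delta=\Delta_{g_\tau}+\Delta_\Sigma+\nabla_\Sigma\log J\cdot\nabla_\Sigma.\tag{13}$$
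The function $J$ is bounded above and below, and equals $1$ outside $M\times\Omega$. So the density of $\tilde\mu$ with respect to $\mu\otimes\omega$ is bounded above and below and tends to $1$ in measure. Also $\tilde g$ is uniformly comparable to $g\oplus g_\Sigma$.

### C. Uniform integrability of the heat kernel

Write $\tilde p_t=\tilde p_t(\cdot,z_0)$, and let $\tilde P_t$ be the heat semigroup of $\tilde g$.

**Lemma 5.** *For $t>T$ and $q<\infty$, the norms $\|\tilde p_t\|_{L^q(\tilde\mu)}$ stay bounded as $N\to\infty$.*

*Proof.* We use two known facts on closed manifolds.

- If $Ric\ge K>0$, then $\|P_r\|_{2\to q}\le1$ whenever $q-1\le e^{2Kr}$ (hypercontractivity [2]).
- If $Ric\ge0$, $F\ge0$ and $a>1$, then Wang's Harnack inequality [17] states that
$$(P_tF(z))^a\le P_t(F^a)(z')\exp\Big(\frac{a\,d(z,z')^2}{4(a-1)t}\Big).$$

Let $p^\Sigma_t$ be the heat kernel of $\Sigma$ based at $o$. The $j$th distinct eigenvalue of $-\Delta_\Sigma$ is at least $\kappa j$, with multiplicity at most $(N+1)^j$. Hence
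$$\|p^\Sigma_t\|_2^2\le\sum_{j\ge0}\big((N+1)N^{-t/T}\big)^j\longrightarrow1\qquad(t>T).$$
Since $\kappa\to\infty$, hypercontractivity bounds $\|p^\Sigma_t\|_q$ for every $t>T$ and $q<\infty$.

By (12) and (13), $\tilde\Delta J^{-1/2}$ is uniformly bounded. For a smooth function $H\ge0$ on $\Sigma$, the first-order terms cancel and
$$\tilde\Delta(J^{-1/2}H)=J^{-1/2}\Delta_\Sigma H+H\,\tilde\Delta J^{-1/2}\le J^{-1/2}(\Delta_\Sigma H+CH).$$
So $e^{Ct}J^{-1/2}P^\Sigma_tH$ is a supersolution. The maximum principle gives $\tilde P_tH\le C_tP^\Sigma_tH$. Integrate this against a smooth $F\ge0$, use symmetry, and let $H\omega\to\delta_o$. We obtain
$$\int_M\tilde P_tF(x,o)\,d\mu(x)\le C_t\int Fp^\Sigma_t\,d\tilde\mu .$$

Every point $(x,o)$ lies within distance $\operatorname{diam}(M,g_+)$ of $z_0$. Averaging Wang's inequality over these points gives, for smooth $F>0$,
$$(\tilde P_tF(z_0))^a\le C\int F^ap^\Sigma_t\,d\tilde\mu\le C'\|F\|_{a^2}^a .$$
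By duality, $\tilde p_t$ is bounded in $L^{a^2/(a^2-1)}$. Now choose $a$ close to $1$. ∎

### D. Identification of the limit

Let $(x_r,y_r)$ be the diffusion generated by $\tilde\Delta$ and started at $z_0$. By (12) and (13),
$$\tilde\Delta\xi=-\kappa\xi+O(N^{-1/2}),\qquad|\nabla\xi|^2\le\kappa/N .$$
Itô's formula for $e^{\kappa r}\xi(y_r)$ gives
$$\mathbb E\,|\xi(y_r)-e^{-\kappa r}|^2\le C/N .$$
Since $N^{-1/2}=o(e^{-\kappa(T-\sigma)})$, it follows that $\tau(y_r)\to\min(r,T-\sigma)$ in probability for each $r$.

Fix $t>T$ and $\psi\in C^\infty(M)$. Let $\psi_r$ solve $\partial_r\psi_r+\Delta_{g_r}\psi_r=0$ on $[0,t]$ with $\psi_t=\psi$. Then $\psi_0(x_0)=\int\psi U_t\,d\mu$. By (13) and bounded convergence,
$$\int\psi\,\tilde p_t\,d\tilde\mu-\int\psi U_t\,d\mu=\int_0^t\mathbb E\big[(\Delta_{g_{\tau(y_r)}}-\Delta_{g_r})\psi_r(x_r)\big]dr\longrightarrow0.\tag{14}$$

For $T<t'<t$, the spectral theorem and Lemma 5 give
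$$\|\nabla\tilde p_t\|_2\le(t-t')^{-1/2}\|\tilde p_{t'}\|_2\le C .$$
Put $\bar p(x)=\int\tilde p_t(x,y)\,d\omega(y)$. The spectral gap of $\Sigma$ is $\kappa$, so
$$\|\tilde p_t-\bar p\|_2^2\le C/\kappa\longrightarrow0 .$$
The functions $\bar p$ are bounded in $H^1(M)$. By (14) and the comparison of $\tilde\mu$ with $\mu\otimes\omega$, they converge weakly to $U_t$. Rellich's theorem gives convergence in $L^2(M)$.

Consequently $\|\tilde p_t-U_t\|_{L^2(\tilde\mu)}\to0$. Lemma 5 makes $\Psi(\tilde p_t)$ uniformly integrable, and (11) follows. This proves Theorem 3. ∎

## V. Proof of the Classification Theorem

### A. Two reductions

Statement 1 of Theorem 4 clearly implies statement 2. Conversely, suppose that a positive solution violates $(\mathrm A_k)$. Then a $k$th finite difference of its entropy has strictly the wrong sign. Restart the solution at an earlier positive time and apply Theorem 3 with $\Psi(r)=r^\alpha$, or with $\Psi(r)=r\log r$ if $\alpha=1$. The corresponding finite difference for a heat kernel also has the wrong sign. Thus statements 1 and 2 are equivalent.

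On a closed manifold, every time derivative of either entropy tends to zero as $t\to\infty$. Integrating from $t$ to $\infty$ shows that
$$(\mathrm A_k)\ \Longrightarrow\ (\mathrm A_{k-1}),\qquad k\ge2.\tag{15}$$

### B. Rényi entropy

Formula (9), in its manifold form, gives $(\mathrm A_1)$. Property $(\mathrm A_2)$ holds for $1\le\alpha\le2$ by [18, Theorem 4], whose integrability assumptions are automatic on closed manifolds. Lemma 4 and (15) exclude all remaining cases.

### C. Tsallis entropy

The identity $S'=\alpha I$ gives $(\mathrm A_1)$.

Property $(\mathrm A_2)$ holds for $1\le\alpha\le3$ by [18, Theorem 10], and fails for $\alpha>3$ by Lemma 3. It fails for $\alpha<1$ by Lemma 4, because
$$S_\alpha''=\Big(\int u^\alpha d\mu\Big)\big(h_\alpha''+(1-\alpha)(h_\alpha')^2\big).$$

For $k\ge4$, the order $\alpha=2$ is admissible by [18, Theorem 12]. Theorem 2 and (15) exclude every other order.

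Finally, let $\mathcal A$ be the set of orders for which statement 1 holds with $k=3$. By (3), it is closed in $(0,\infty)$. It contains $2$ and, by Remark 1, an order below $4/3$. It contains no order above $2$, by Lemma 3 and (15). It does not contain $1$, by Lemma 4.

Suppose that $\alpha\in\mathcal A$ and $\alpha<\beta<2$. The beta integral gives
$$u^{\beta-2}=c_{\alpha,\beta}\int_0^\infty(u+r)^{\alpha-2}r^{\beta-\alpha-1}dr,\qquad c_{\alpha,\beta}>0 .$$
Each $u_t+r$ is a multiple of a normalized positive solution, so $\int(u_t+r)^{\alpha-2}|\nabla u_t|^2d\mu$ is convex in $t$. Integrating in $r$ shows that $\beta\in\mathcal A$. Therefore $\mathcal A=[\alpha_*,2]$ with $1<\alpha_*<4/3$. ∎

## Appendix: The Noncompact Case of Theorem 1

Let $M$ be complete with $Ric(L)\ge0$. First take $0\le f\in C_0^\infty(M)$ and $u=c+P_tf$, where $c>0$. Then $u$ is bounded above and away from zero.

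For $H\in C_0^\infty(M)$ we have $LP_tH=P_tLH$ and Bakry's estimate $|\nabla P_tH|\le P_t|\nabla H|$; see [2]. Hence $L^ju$ for $j\ge1$, and $\nabla L^ju$ for $j\ge0$, are bounded in $L^2\cap L^\infty$ uniformly in time. This justifies the differentiations in Lemma 1.

Completeness provides cutoffs $\zeta_j\uparrow1$ with $\|\nabla\zeta_j\|_\infty\to0$. By (1),
$$\int\zeta_j^2\big(|\nabla^2u|^2+Ric(L)(\nabla u,\nabla u)\big)d\mu=-2\int\zeta_j\nabla^2u(\nabla u,\nabla\zeta_j)\,d\mu-\int\zeta_j^2\,\nabla u\cdot\nabla Lu\,d\mu .$$
Absorbing the first term on the right shows that $|\nabla^2u|^2$ and $Ric(L)(\nabla u,\nabla u)$ are integrable.

The integrations by parts in Section II use the vector fields
$$u^{-\varepsilon}v\nabla u,\quad u^{-\varepsilon}v\nabla v,\quad u^{-\varepsilon-1}v^2\nabla u,\quad u^{-\varepsilon-1}|\nabla u|^2\nabla v,$$
$$u^{\alpha-5}|\nabla u|^4\nabla u,\quad u^{\alpha-4}|\nabla u|^2\nabla|\nabla u|^2 .$$
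By the bounds above, each field and its $\mu$-divergence are integrable. Testing against $\zeta_j$ shows that each divergence has integral zero, as in Gaffney's theorem [12]. Thus (6) holds for $u$.

Put
$$F_c(t)=\int\big(u^\alpha-c^\alpha-\alpha c^{\alpha-1}(u-c)\big)d\mu .$$
Then $F_c'=-\alpha(\alpha-1)I$, so $(-F_c')^\theta$ is convex. Since $1<\alpha<2$, the integrand lies between $0$ and $(P_tf)^\alpha$. Hence $F_c(t)\to\int(P_tf)^\alpha d\mu$ as $c\downarrow0$.

The class of nonincreasing $C^1$ functions $F$ on $(0,\infty)$ with $(-F')^\theta$ convex is closed under finite pointwise limits. Indeed, along a convergent sequence the functions $-F'$ are nonnegative and convex, with locally bounded integrals. They are therefore locally bounded and locally equi-Lipschitz. A subsequence converges locally uniformly, and its limit is minus the derivative of the limit function.

So $\int(P_tf)^\alpha d\mu$ belongs to this class. By density and the $L^\alpha$ contractivity of $P_t$, the same holds for every nonnegative $f\in L^\alpha$.

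Finally, $p_r(\cdot,y)\in L^1\cap L^2\subset L^\alpha$ for every $r>0$, since $\|p_r(\cdot,y)\|_2^2=p_{2r}(y,y)$. Taking $f=p_r(\cdot,y)$ with $r$ arbitrarily small proves the assertion for the heat kernel. ∎
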